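\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Cop}{\mathcal C}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\I}[1]{\mathbf 1\{#1\}}
\newcommand{\HC}{(\mathcal H_{\mathcal C})}
\newcommand{\HPi}{(\mathcal H_{\Pi})}
\newcommand{\ug}{\underline g}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{The horizon of net survival: minimax estimation under dependence between death causes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Net survival averages, over a cohort of cancer patients, survival probabilities that vary with age.
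When the causes of death are linked by a copula, the existing non-parametric estimator assumes this variation away.
We allow it, and determine the minimax risk up to constants for every sample size, life table and age distribution, over a class of copulas that includes independence, Frank and positive Clayton.
The risk reveals a sharp time limit.
Under Gompertz mortality with doubling time $D$, about eight years in humans, root-$n$ estimation is impossible beyond $D$ years of follow-up, whatever the copula and however many derivatives of the excess hazard are bounded.
The limit is exactly $D$ under independence, and exactly $D\log_2\{(2+2\theta)/(1+2\theta)\}$ under a Clayton copula with parameter $\theta>0$.
Beyond $D$, the Pohar Perme estimator converges with the optimal exponent, but its studentized error has a non-Gaussian limit that depends on $t/D$ alone.
Its copula generalization can be inconsistent even when correctly specified.
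Finally, only independence permits uniformly consistent estimation with no restriction on the effect of age.
\end{abstract}

\section{Introduction}

Cancer registries seldom know what their patients died of.
They report the net survival, that is, the probability of surviving if cancer were the only cause of death, and obtain it by comparing the mortality of their cohort with a life table.
The reference estimator is due to Pohar Perme, Stare and Est\`eve \cite{PSE}.
Its distinctive merit is that it stays consistent however the excess mortality varies with age.
It has two known weaknesses: it requires independent causes of death, and its error grows steeply between five and fifteen years of follow-up \cite{LDR}.

To state the problem, let $E$, $P$ and $C$ be the times from diagnosis to death from cancer, to death from other causes and to censoring, and let $X$ be a vector of covariates with law $\mu$.
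Put $O=E\wedge P$, $T=O\wedge C$ and $\Delta=\I{O\le C}$.
The data are $n$ independent copies of $(X,T,\Delta)$.
The life table gives $S_P(\cdot\mid x)$, which we take continuous and strictly decreasing from $1$ to $0$.
The two causes are linked by a given survival copula $\Cop$:
\[
\HC:\quad \P(E>s,\,P>s'\mid X=x)=\Cop\big(S_E(s\mid x),S_P(s'\mid x)\big).
\]
Independence, $\Pi(u,v)=uv$, is written $\HPi$.
The target is the net survival of the cohort at a time $t>0$,
\[
S_E(t)=\int S_E(t\mid x)\,\mu(dx)=e^{-\Lambda_E(t)} .
\]

Parametric inference under $\HC$ was developed in \cite{ALF}.
Laverny, Graff\'eo and Giorgi \cite{LGG}, whose work is our starting point, proposed a non-parametric generalization of the Pohar Perme estimator.
They derive it for a law of $E$ that is common to all patients, and they leave its convergence open.
In their colorectal cancer data the estimates become unstable after about seven and a half years, to a degree that depends on the copula.
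This raises two questions.
Can the net survival of a heterogeneous cohort be estimated under dependence?
Is the long-term instability a defect of the estimators, or a property of the problem?

We answer both.
Theorem~\ref{thm:minimax} gives the minimax risk up to constants, with an estimator that attains it.
It requires a mild restriction on the effect of covariates, and Theorem~\ref{thm:rigid} shows that only independence can do without one.
Theorem~\ref{thm:horizon} treats populations whose mortality doubles every $D$ years of age.
The best possible error is then $n^{-\gamma(t)+o(1)}$, where
\begin{equation}\label{eq:gamma}
\gamma(t)=\min\left\{\frac12,\ \frac1{1+(1+2\theta)(2^{t/D}-1)}\right\}
\end{equation}
and $\theta\ge0$ is a tail index of the copula.
Root-$n$ estimation thus ends at the \emph{horizon}
\begin{equation}\label{eq:horizon}
t^*=D\log_2\frac{2+2\theta}{1+2\theta}.
\end{equation}
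The horizon depends neither on the level of population mortality nor on the incidence of the cancer, and no copula can push it past $D$.
Theorem~\ref{thm:pp} and Proposition~\ref{prop:gen} describe the existing estimators beyond it.

The closest results concern inverse probability weighting with weak overlap.
Khan and Tamer \cite{KT} showed that heavy-tailed weights can destroy the root-$n$ rate, and Ma and Wang \cite{MW} obtained stable limits for weighted means.
Non-asymptotic minimax bounds are given in \cite{MZJW,MDWB}, and thresholded doubly robust estimators are studied in \cite{Dorn}.
These works treat functionals that are linear in the regression function, and the case $\HPi$ of Theorem~\ref{thm:minimax} is of that type.
Under dependence the functional is non-linear, and the information carried by a patient is no longer proportional to an observation probability.
Moreover, the tail index of the weights is a free parameter in that literature, whereas demography fixes it here.
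We have not found the horizon in earlier work, even under $\HPi$.
Learning the copula from data with recorded causes \cite{CVK,Ted} is a separate problem: our lower bounds hold even though the copula is known.

Section~\ref{sec:main} states the results, Section~\ref{sec:appli} applies them to the copulas used in \cite{LGG}, and Section~\ref{sec:disc} discusses their scope.

\section{Net survival of a heterogeneous cohort}\label{sec:main}

All proofs are in Appendix~\ref{apx:proofs}.
We fix $t$ and write
\[
u=S_E(t\mid X),\qquad v=S_P(t\mid X),\qquad Z=\I{T>t},
\]
with a subscript $i$ for patient $i$.
We also regard $u$ and $v$ as functions of $x$.
As in \cite{LGG}, $C$ is independent of $(X,E,P)$.
Its survival function $G$ is continuous on $[0,t]$, with $G(0)=1$, and $g=G(t)$ exceeds a known number $\ug>0$.
Hence $\P(Z=1\mid X)=g\,\Cop(u,v)$.

For a set of conditional laws of $E$, the minimax risk is
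\[
R_n=\inf_{\hat S}\ \sup\ \E\,|\hat S-S_E(t)|,
\]
where the supremum runs over the set.
For a class $\U$ of functions, $R_n(\U)$ refers to all the laws such that $u\in\U$.
Estimators in the infimum may use $\mu$ and $G$. Ours does not.

\subsection{Estimation of the net survival}

Fix an interval $J=[u_-,u_+]$ with $0<u_-<u_+<1$.
Subscripts on $\Cop$ denote partial derivatives.

\begin{definition}[Regular copula]\label{def:reg}
A copula is \emph{regular with index $\theta\ge0$} if it is twice continuously differentiable on $J\times(0,1)$ and satisfies there, for some $K\geq 1$,
\[
K^{-1}v^{1+\theta}\le\Cop_1\le Kv^{1+\theta},\qquad
|\Cop_{11}|\le Kv^{1+\theta},\qquad
\Cop_{12}\le Kv^{\theta},\qquad
\Cop_2\ge K^{-1}.
\]
\end{definition}

For every $J$, independence and the Frank copulas have index $0$, and the Clayton copula with parameter $\theta>0$ has index $\theta$ (Appendix~\ref{apx:dist}).
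A regular copula satisfies $v/K\le\Cop\le v$.
The Fisher information about $u$ in $Z$ is therefore of order
\[
I=v^{1+2\theta}.
\]
Let $r_n\in(0,1)$ be the unique solution of
\begin{equation}\label{eq:rn}
r_n=\E\,\frac1{1+nr_nI}.
\end{equation}

A class $\U$ of $J$-valued functions has \emph{entropy exponent} $p>0$ if, for some $A$, every $\epsilon\in(0,1]$ and every finitely supported probability $Q$, it has an $\epsilon$-net in $L^2(Q)$ with at most $\exp(A\epsilon^{-p})$ elements.
We take nets to be $J$-valued and measurably chosen.
Functions that are monotone in age, or of uniformly bounded variation, within each of finitely many strata have $p=1$.
So does the class $\U_\uparrow$ of non-decreasing $J$-valued functions of $v$.
H\"older balls of order $\beta$ on a $d$-dimensional cube have $p=d/\beta$ \cite[Theorems 2.7.1 and 2.7.5]{VW}.

We use a trimmed one-step estimator with cross-fitting \cite{Schick}.
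Its preliminary fit is made separately at each order of magnitude of $I$.
This prevents the young patients, who carry nearly all the information, from dictating the fit among the old.

\begin{definition}[Estimator]\label{def:est}
Assign each patient to a fold $k_i\in\{0,1\}$ by a fair coin.
Let $\hat g$, $\hat g_0$ and $\hat g_1$ be the Kaplan--Meier estimators of $g$ from the whole sample and from each fold, raised to $\ug$ if smaller.
\begin{enumerate}
\item Solve $\hat r=n^{-1}\sum_i(1+n\hat rI_i)^{-1}$ and keep the patients of $\K=\{i:n\hat rI_i\ge1\}$.
\item For each non-empty shell $\K_j=\{i\in\K:2^{-j-1}<I_i\le2^{-j}\}$, $j\ge0$, put $n_j=|\K_j|$ and $\epsilon_j=1\wedge(2^j/n_j)^{1/(2+p)}$.
Take an $\epsilon_j$-net $\mathcal N_j$ of $\U$, as above, for the empirical law of $(X_i)_{i\in\K_j}$.
For $k=0,1$, let $f_{jk}\in\mathcal N_j$ minimize
\[
\sum_{i\in\K_j,\ k_i=k}v_i^{-2-2\theta}\big\{Z_i-\hat g_k\,\Cop(f(X_i),v_i)\big\}^2 .
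\]
\item With $\tilde u_i=f_{j,1-k_i}(X_i)$ for $i\in\K_j$, set
\[
\hat S=\frac1n\sum_{i\in\K}\left\{\tilde u_i+\frac{Z_i/\hat g-\Cop(\tilde u_i,v_i)}{\Cop_1(\tilde u_i,v_i)}\right\}.
\]
\end{enumerate}
\end{definition}

Under $\HPi$ the $\tilde u_i$ cancel, and $\hat S$ is a trimmed version of
\[
\hat S_\Pi=\frac1{n\hat g}\sum_{i=1}^n\frac{Z_i}{v_i}.
\]
Without censoring, $\hat S_\Pi$ is the product-limit form of the Pohar Perme estimator.

\begin{theorem}[Minimax risk]\label{thm:minimax}
Let $\Cop$ be regular and let $\U$ have entropy exponent $p<2$.
\begin{enumerate}[(i)]
\item There are $c_1,c_2>0$, depending only on $J,K,\theta,A,p,\ug$, such that for every $n$, every life table and every $\mu$,
\[
R_n(\U_\uparrow)\ge c_1r_n
\qquad\text{and}\qquad
\sup_{u\in\U}\E\,|\hat S-S_E(t)|\le c_2r_n .
\]
Thus $c_1r_n\le R_n(\U)\le c_2r_n$ whenever $\U\supset\U_\uparrow$.
Under $\HPi$, the upper bound holds over all $J$-valued functions $u$.
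\item We have $nr_n^2\to\E(1/I)\in(0,\infty]$.
If this limit is finite and $u\in\U$, then $\sqrt n\,(\hat S-S_E(t))$ converges in law to $\mathcal N(0,\E\varphi^2)$, where
\[
\varphi=u-S_E(t)+\frac{Z/g-\Cop(u,v)}{\Cop_1(u,v)}
+\E\left[\frac{\Cop(u,v)}{\Cop_1(u,v)}\right]\int_0^t\frac{dM^C(s)}{\P(T\ge s)}
\]
and $M^C$ is the martingale of the censoring process $\I{T\le s,\Delta=0}$.
\end{enumerate}
\end{theorem}

The empirical version $\hat r$ of the rate involves only the covariates and the life table.
It can be computed before any follow-up is collected.

\subsection{The role of independence}

One may hope to remove the restriction on $u$, as under $\HPi$.
This is impossible.
Define
\[
B=\E\max_{0\le a\le1}\left|\frac{\Cop(a,v)}{v}-a\right|,
\]
which bounds the bias incurred by ignoring the dependence.

\begin{theorem}[Independence is exceptional]\label{thm:rigid}
Let $\mu$ have no atom.
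\begin{enumerate}[(i)]
\item Let $\Cop$ be any copula and let the law of $E$ given $X$ be unrestricted.
Then $R_n\ge B/2$ for every $n$, while $\limsup_n\sup\E\,|\hat S_\Pi-S_E(t)|\le B$.
\item Let $\Cop$ be regular, and suppose that with positive probability $\Cop(\cdot,v)$ is not affine on $J$.
For every $p>0$ there are a class $\U$ with entropy exponent $p$ and $c>0$ such that $R_n(\U)\ge c\,n^{-2/(2+p)}$ for all large $n$.
\end{enumerate}
\end{theorem}

By (i), a uniformly consistent estimator exists in the unrestricted model if and only if $\Cop(\cdot,v)=\Pi(\cdot,v)$ for almost every patient.
In that model, knowing the true copula improves the limiting worst-case error of $\hat S_\Pi$ by a factor of at most two.
By (ii), the threshold $p=2$ of Theorem~\ref{thm:minimax} cannot be raised.

\subsection{The horizon}

Under the Gompertz law, the population hazard doubles every $D$ years, so that
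\begin{equation}\label{eq:gomp}
S_P(s\mid x)=\exp\{-H(x)(2^{s/D}-1)\}.
\end{equation}
For a given sex and birth cohort, $\ln H$ is an affine function of the age at diagnosis.
The same law governs how many old patients there are, since the probability of living to that age is proportional to $e^{-H}$.

\begin{definition}[Gompertz cohort]\label{def:gomp}
A cohort is \emph{Gompertz} if \eqref{eq:gomp} holds with $H>0$ and if $\P(H>y+c)/\P(H>y)\to e^{-c}$ as $y\to\infty$, for every $c>0$.
\end{definition}

The tail condition holds whenever incidence and birth cohort size vary polynomially or exponentially with age (Appendix~\ref{apx:dist}).
Patients at level $H$ then have frequency about $e^{-H}$ and inverse information $\exp\{(1+2\theta)(2^{t/D}-1)H\}$.
The horizon \eqref{eq:horizon} is the time at which the two exponents balance.

We state the lower bounds in a very small model, to show that they owe nothing to irregular hazards.
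Fix $\lambda>0$ with $e^{-\lambda t}$ interior to $J$, an integer $m\ge1$ and $\epsilon_0>0$.
Let $\M$ be the set of laws with $J$-valued $u$ and
\[
S_E(s\mid x)=e^{-\lambda s}+f(s,\ln H(x)),
\]
where $f$ is infinitely differentiable, vanishes outside some square of side $\epsilon_0$, and has all partial derivatives of order at most $m$ bounded by $\epsilon_0$.

\begin{theorem}[Horizon]\label{thm:horizon}
Consider a Gompertz cohort.
\begin{enumerate}[(i)]
\item For every copula, $R_n(\M)\ge n^{-2^{-t/D}+o(1)}$, even if causes of death are observed.
In particular, root-$n$ estimation is impossible for $t>D$.
\item For a regular copula with index $\theta$, both $r_n$ and $R_n(\M)$ equal $n^{-\gamma(t)+o(1)}$, with $\gamma$ given by \eqref{eq:gamma}, and $\E(1/I)<\infty$ for $t<t^*$.
Over a class with any entropy exponent $p>0$, the risk of $\hat S$ is at most $n^{-\min\{\gamma(t),\,2/(2+p)\}+o(1)}$.
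\item For a Clayton copula with negative parameter, $S_E(t)$ is not identified in $\M$, however small $t$ is.
\end{enumerate}
\end{theorem}

\subsection{Pohar Perme estimators beyond the horizon}

Let $N_i(s)=\I{T_i\le s,\Delta_i=1}$, $Y_i(s)=\I{T_i\ge s}$, $w_i(s)=1/S_P(s\mid X_i)$ and $W(s)=\sum_iw_i(s)\I{T_i>s}$.
The Pohar Perme estimator and its usual variance estimator \cite{PSE} are
\[
\hat\Lambda(t)=\int_0^t\frac{\sum_i(w_i\,dN_i-Y_i\,dw_i)}{W(s-)},
\qquad
\hat\sigma^2(t)=\int_0^t\frac{\sum_iw_i^2\,dN_i}{W(s-)^2}.
\]

\begin{theorem}[Limit law]\label{thm:pp}
Consider a Gompertz cohort under $\HPi$, with $t>D$.
Suppose that the laws of $E$ given $X$ have no atom, and that $\P(E>s\mid H=y)\to u_\infty>0$ as $(s,y)\to(t,\infty)$ with $s\le t$.
Put $\alpha=1/(1-2^{-t/D})\in(1,2)$.
There is a sequence $b_n=n^{-2^{-t/D}+o(1)}$ such that
\[
\left(\frac{\Lambda_E(t)-\hat\Lambda(t)}{b_n},\ \frac{\hat\sigma^2(t)}{b_n^2}\right)
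\xrightarrow{\ \mathcal D\ }(\mathsf S,\mathsf Q),
\]
where $\mathsf S$ and $\mathsf Q$ are independent stable variables satisfying, for $z\ge0$,
\[
\E e^{-z\mathsf S}=\exp\{\Gamma(2-\alpha)z^\alpha\},
\qquad
\E e^{-z\mathsf Q}=\exp\{-\Gamma(1-\alpha/2)z^{\alpha/2}\}.
\]
\end{theorem}

The estimator therefore converges with the optimal exponent.
Its studentized error tends to $\mathsf S/\sqrt{\mathsf Q}$, which has infinite variance and a law that depends on $t/D$ only.
If $q_a$ denotes the $a$-quantile of this law, then
\[
\big[\hat\Lambda(t)+q_{a/2}\,\hat\sigma(t),\ \hat\Lambda(t)+q_{1-a/2}\,\hat\sigma(t)\big]
\]
covers $\Lambda_E(t)$ with probability tending to $1-a$.
The limit is not the classical one for self-normalized sums \cite{LMRS}, in which numerator and denominator are dependent.
Here the error is driven by the old patients who are alive at $t$, and $\hat\sigma$ by those who died shortly before.

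Consider finally the generalized estimator $\hat\Lambda_\Cop$ of \cite[Definition 1]{LGG}.
We need only its jumps.
When patient $i$ dies at time $s$, it increases by
\begin{equation}\label{eq:jump}
\frac{1/\Cop_1(a,1/w_i(s))}{\sum_lY_l(s)\,a/\Cop(a,1/w_l(s))},
\end{equation}
where $a=\exp(-\hat\Lambda_\Cop)$ may be evaluated just before or just after $s$.

\begin{proposition}[Inconsistency]\label{prop:gen}
Consider a Gompertz cohort with $S_E(s\mid x)=e^{-\lambda s}$ for all $x$, and $e^{-\lambda t}$ interior to $J$.
Let the copula be correctly specified and regular with index $\theta>0$.
If $t>D\log_2(1+1/\theta)$, there is $\epsilon>0$ such that
\[
\P\Big(\sup_{s\le t}|\hat\Lambda_\Cop(s)-\Lambda_E(s)|\le\epsilon\Big)\to0 .
\]
The same holds for the oracle version, which uses $a=S_E(s)$.
\end{proposition}

Uniform convergence can thus fail within the homogeneous model of \cite{LGG}.
This does not conflict with the asymptotic test proved there, which assumes bounded weights.

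\section{Applications}\label{sec:appli}

The human mortality doubling time is close to eight years \cite{FPW}.
Table~\ref{tab} evaluates our formulas with $D=8$.
Clayton copulas are indexed by Kendall's $\tau$, so that $\theta=2\tau/(1-\tau)$.

\begin{table}[h]
\centering\small
\caption{\label{tab}Horizon $t^*$ in years, and optimal exponents.
The last column is the time after which Proposition~\ref{prop:gen} applies.}
\begin{tabular}{lccccc}
\toprule
Copula & $t^*$ & $\gamma(5)$ & $\gamma(10)$ & $\gamma(15)$ & $D\log_2(1+1/\theta)$\\
\midrule
Independence, any Frank & 8.0 & 0.50 & 0.42 & 0.27 & --\\
Clayton, $\tau=0.1$ & 6.1 & 0.50 & 0.33 & 0.21 & 19.7\\
Clayton, $\tau=0.2$ & 4.7 & 0.48 & 0.27 & 0.16 & 12.7\\
Clayton, $\tau=0.3$ & 3.6 & 0.40 & 0.21 & 0.12 & 8.9\\
Clayton, $\tau<0$ & \multicolumn{5}{c}{not identified}\\
\bottomrule
\end{tabular}
\end{table}

Under independence, five-year net survival is a root-$n$ problem and ten-year net survival is not.
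Ignoring the $o(1)$ in the exponent, halving the error at fifteen years takes about thirteen times as many patients, instead of four.
Kendall's $\tau$ does not determine the difficulty.
At $\tau=0.3$, a Frank copula leaves the horizon at eight years, while a Clayton copula brings it below five.

The instability reported in \cite{LGG} starts close to $D$.
This agrees with the theory, although we have not reanalysed those data.
The simulations of \cite{LGG} cap the age at diagnosis at 75 years, so they have bounded weights and no horizon.
By Theorem~\ref{thm:minimax}, such a cap restores the root-$n$ rate for every regular copula, at the price of changing the target.
Age standardization with an open-ended oldest group does not, because the alternatives that prove Theorem~\ref{thm:horizon} differ only within that group.

\section{Discussion}\label{sec:disc}

The long-term instability of net survival belongs to the problem.
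Once excess mortality may vary with age, no choice of copula and no bound on finitely many derivatives removes it.
An estimator that converges faster at some laws must converge no faster than the minimax rate at others.
Dependence has two further costs: it can shorten the horizon, and it forces some restriction on the effect of age.

The Gompertz cohort is an idealization.
Real life tables are closed at a finite age, and mortality may level off after 105 years \cite{Barbi}.
The root-$n$ rate then returns for very large $n$, and the relevant statement is Theorem~\ref{thm:minimax}(i), which holds at every sample size.

Several questions remain.
Our sharp upper bounds assume that $u$ stays away from $0$ and $1$, and that censoring does not depend on covariates.
They exclude the Gaussian and Gumbel copulas, which are covered only by Theorems~\ref{thm:rigid}(i) and \ref{thm:horizon}(i).
The interval derived from Theorem~\ref{thm:pp} is valid at each fixed law, and we do not claim uniform coverage.
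Finally, Definition~\ref{def:est} minimizes over nets, and we have not studied its numerical implementation.

\appendix
\section{Proofs and secondary statements}\label{apx:proofs}

The sign $\lesssim$ hides a constant.
Until the end of the proof of Theorem~\ref{thm:minimax}, it depends only on $J,K,\theta,A,p,\ug$.
Afterwards it may depend on any quantity that is held fixed.

Lower bounds use Le Cam's method \cite[Chapter 2]{Tsy}.
If two laws of the data, or two mixtures of such laws, are at total variation distance $d$ and their targets are separated by $a$, then $R_n\ge a(1-d)/2$.
Moreover, $d\le\sqrt{\chi^2}/2$.
Since censoring is independent and its law is fixed, it suffices to compare the laws of $(X_i,O_i)_{i\le n}$.

\subsection{Three lemmas on the estimator}

Put $\delta=\max(|\hat g-g|,|\hat g_0-g|,|\hat g_1-g|)$.

\begin{lemma}\label{lem:km}
For any copula and any law of $E$, $\E\delta^2\lesssim1/\{n\,\E\Cop(u,v)\}$.
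\end{lemma}

\begin{proof}
In the whole sample or in a fold, the number at risk $Y(s)$, $s\le t$, is binomial with size $n$ and probability at least $y=\ug\,\E\Cop(u,v)/2$.
Hence $\P(Y(t)=0)\le1/(ny)$ and $\E[\I{Y(s)>0}/Y(s)]\le2/(ny)$.
On $\{Y(t)>0\}$, the Kaplan--Meier estimator $\hat G$ satisfies \cite[Section 3.2]{FH}
\begin{equation}\label{eq:duhamel}
\hat G(t)-g=-g\int_0^t\frac{\hat G(s-)}{G(s)}\,\frac{\I{Y(s)>0}}{Y(s)}\sum_idM^C_i(s).
\end{equation}
The second moment of the right side is at most $2\ln(1/\ug)/(ny)$.
Raising $\hat G(t)$ to $\ug$ only reduces the error.
\end{proof}

\begin{lemma}\label{lem:r}
Let $\Cop$ be regular and $u$ be $J$-valued.
Then $r_n$ and $\hat r$ are at least $1/(2\sqrt n)$, $\E\hat r^2\le4r_n^2$, and
\[
n-|\K|\le2n\hat r,\qquad
\sum_{i\in\K}\frac1{I_i}\le2n^2\hat r^2,\qquad
\E\Big[\frac\delta n\sum_{i\in\K}v_i^{-\theta}\Big]\lesssim r_n .
\]
\end{lemma}

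\begin{proof}
Since $I\le1$, both numbers satisfy $r+nr^2\ge1$, which gives the first claim.
By monotonicity, $\hat r\le\max\{r_n,\ n^{-1}\sum_i(1+nr_nI_i)^{-1}\}$.
The last average has mean $r_n$ and variance at most $r_n/n\le2r_n^2$, so $\E\hat r^2\le4r_n^2$.

The terms $(1+n\hat rI_i)^{-1}$ sum to $n\hat r$.
They exceed $1/2$ outside $\K$ and are at least $1/(2n\hat rI_i)$ on $\K$.
This gives the first two displayed bounds.

As $v^{-\theta}=\sqrt{v/I}$, the Cauchy--Schwarz inequality yields
$(n^{-1}\sum_\K v_i^{-\theta})^2\le2\hat r^2\sum_{i\le n}v_i$.
Now $\hat r$ is non-increasing in each $v_i$.
Chebyshev's association inequality, applied given the other patients, shows that $\E[\hat r^2v_i]\le\E\hat r^2\,\E v$.
The expectation of the square is thus at most $8nr_n^2\,\E v$.
Lemma~\ref{lem:km} and $\Cop\ge v/K$ give $\E\delta^2\lesssim1/(n\E v)$, and we apply Cauchy--Schwarz once more.
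\end{proof}

\begin{lemma}\label{lem:pilot}
Let $\Cop$ be regular and let $u$ belong to a class $\U$ with entropy exponent $p>0$.
Put $\Psi_n=n^{-1}\sum_jn_j\epsilon_j^2$.
There is $V_n\ge0$ with $\E(V_n\mid X_1,\dots,X_n)\lesssim\Psi_n$ such that
\[
\frac1n\sum_{i\in\K}(\tilde u_i-u_i)^2\lesssim V_n+\frac1n\sum_{i\in\K}\min\big(\delta v_i^{-\theta},\,\delta^2v_i^{-2\theta}\big).
\]
If $p<2$, then $\Psi_n\lesssim\hat r$.
\end{lemma}

\begin{proof}
Condition on the covariates and fix $j$ and $k$.
Sums run over $\K_j$.
If $\epsilon_j=1$, the squared errors of the shell sum to at most $n_j\epsilon_j^2$.
Assume then that $\epsilon_j<1$, so that $2^j\le2^j\epsilon_j^{-p}=n_j\epsilon_j^2$.
Put $\iota_i=\I{k_i=k}$, $q_i=\Cop(u_i,v_i)$ and
\[
d_i(f)=\frac{\Cop(f(X_i),v_i)-q_i}{v_i^{1+\theta}},\qquad
e_i=\frac{Z_i-gq_i}{v_i^{1+\theta}},\qquad
\eta_i=\frac{(g-\hat g_k)q_i}{v_i^{1+\theta}}.
\]
By regularity, $|d_i(f)|$ is within a factor $K$ of $|f(X_i)-u_i|\le1$.
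Also $|\eta_i|\le\delta v_i^{-\theta}$.
The $e_i$ are independent, centred and independent of the $\iota_i$, and both $|e_i|$ and $\E e_i^2$ are at most $1/I_i\le2^{j+1}$.

The function $f_{jk}$ minimizes $\sum\iota_i(\hat g_kd_i^2-2e_id_i-2\eta_id_i)$ over $\mathcal N_j$.
Treating $|\eta_i|\le1$ and $|\eta_i|>1$ separately gives $2|\eta_id_i|\le\ug d_i^2/2+c\min(|\eta_i|,\eta_i^2)$.
Let $Q_i(f)=\iota_i(\ug d_i^2/2-2e_id_i)$, and let $f^*$ be a point of the net nearest to $u$.
Since $\ug\le\hat g_k\le1$,
\begin{equation}\label{eq:basic}
\sum Q_i(f_{jk})\le2\sum d_i(f^*)^2+2\Big|\sum\iota_ie_id_i(f^*)\Big|+2c\sum\min(|\eta_i|,\eta_i^2).
\end{equation}
The first two terms on the right have expectation $\lesssim n_j\epsilon_j^2+(2^jn_j\epsilon_j^2)^{1/2}\lesssim n_j\epsilon_j^2$.

For fixed $f$, the $Q_i(f)$ are independent, with $\E Q_i=\ug d_i^2/4$, $|Q_i|\lesssim2^j$ and $\E Q_i^2\lesssim2^jd_i^2$.
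Take $z=c'2^{-j}$ with $c'$ small.
The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives $\E e^{-zQ_i}\le\exp(-z\ug d_i^2/8)$.
Therefore
\[
M=\max_{f\in\mathcal N_j}\Big(\frac\ug8\sum d_i(f)^2-\sum Q_i(f)\Big)_+
\]
satisfies $\E e^{zM}\le1+|\mathcal N_j|$, whence $\E M\lesssim2^j\epsilon_j^{-p}=n_j\epsilon_j^2$.
Now $(\ug/8)\sum d_i(f_{jk})^2$ is at most $M$ plus the right side of \eqref{eq:basic}.
This sum runs over the whole shell, including the other fold.
Summing over $j$ and $k$ proves the first claim.

Finally, put $x_j=2^jn_j/n\le n^{-1}\sum_{\K_j}1/I_i$.
A non-empty shell has $2^j\le n\hat r$, so
\begin{equation}\label{eq:psi}
\sqrt n\,\Psi_n\le\sum_{j:\,2^j\le n\hat r}x_j^{\,p/(2+p)}\big(2^j/\sqrt n\big)^{(2-p)/(2+p)}.
\end{equation}
By Lemma~\ref{lem:r}, $x_j\le2n\hat r^2$.
For $p<2$, the resulting geometric sum is $\lesssim\sqrt n\,\hat r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

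\emph{Upper bound.}
With $q_i=\Cop(u_i,v_i)$, write $\hat S-S_E(t)=T_1+\dots+T_5$, where in this proof
\begin{align*}
T_1&=\frac1n\sum_{i=1}^nu_i-S_E(t),&
T_2&=-\frac1n\sum_{i\notin\K}u_i,\\
T_3&=\frac1n\sum_{i\in\K}\Big\{\tilde u_i-u_i+\frac{q_i-\Cop(\tilde u_i,v_i)}{\Cop_1(\tilde u_i,v_i)}\Big\},&
T_4&=\frac1{n\hat g}\sum_{i\in\K}\frac{Z_i-gq_i}{\Cop_1(\tilde u_i,v_i)},\\
T_5&=\Big(\frac g{\hat g}-1\Big)\frac1n\sum_{i\in\K}\frac{q_i}{\Cop_1(\tilde u_i,v_i)}.
\end{align*}
Since $q_i/\Cop_1\le Kv_i^{-\theta}$, Lemma~\ref{lem:r} bounds $\E|T_1|$, $\E|T_2|$ and $\E|T_5|$ by a multiple of $r_n$.

Split the sum in $T_4$ by fold.
Given the covariates, the fold labels and the data of the other fold, the summands are independent and centred, with variances at most $K^2/I_i$.
Hence $\E|T_4|\lesssim\E\hat r\lesssim r_n$.

Taylor's formula gives $|T_3|\le K^2n^{-1}\sum_\K(\tilde u_i-u_i)^2$.
By Lemmas~\ref{lem:r} and \ref{lem:pilot}, for every $p>0$,
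\begin{equation}\label{eq:risk}
\E|\hat S-S_E(t)|\lesssim r_n+\E\Psi_n ,
\end{equation}
and $\E\Psi_n\lesssim r_n$ if $p<2$.
Under $\HPi$ we have $T_3=0$, and no net is needed.

\emph{Lower bound.}
Let $\omega=1/(1+nr_nI)$.
Then $\E\omega=r_n$, and $n\E[I\omega^2]\le1$ because $nr_nI\omega\le1$.
We shall lower $u$ by $\epsilon\omega$.
The additional deaths must be hidden among deaths from other causes, so we spread them over a window adapted to each patient.

For $z\in[0,2]$, let $s(z)$ be the time at which $S_P(\cdot\mid x)$ equals
\[
y(z)=v+(1-z)\,v(1-v)/2\ \in[v/2,3v/2]\cap(0,1).
\]
The map $s$ is increasing and $s(1)=t$.
With $\ell=(u_+-u_-)/2$ and $0\le\epsilon\le\ell/2$, set
\[
S_E(s(z)\mid x)=\phi_\epsilon(z)=u_+-\ell z-\epsilon\omega\,(1-|z-1|).
\]
This function decreases from $u_+$ to $u_-$.
Extend it outside the window to a continuous survival function, in a way that does not depend on $\epsilon$.
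Then $u=u_+-\ell-\epsilon\omega$ belongs to $\U_\uparrow$, and the target moves by $\epsilon r_n$.

Outside the window, the law of $O$ given $X$ does not depend on $\epsilon$.
Inside, its density in the variable $z$ is
\[
f_\epsilon=-\phi_\epsilon'\,\Cop_1(\phi_\epsilon,y)+\tfrac12v(1-v)\,\Cop_2(\phi_\epsilon,y).
\]
Regularity gives $f_0\gtrsim v^{1+\theta}+v(1-v)\gtrsim v$ and $|f_\epsilon-f_0|\lesssim\epsilon\omega v^{1+\theta}$.
One patient thus contributes $\chi^2\lesssim\epsilon^2\E[I\omega^2]\le\epsilon^2/n$.
For a small constant $\epsilon$, the two samples satisfy $\chi^2\le1$, and $R_n(\U_\uparrow)\ge\epsilon r_n/4$.

\emph{Proof of (ii).}
We have $nr_n\to\infty$ and $nr_n^2=\E[1/(I+1/(nr_n))]$, which tends to $\E(1/I)$ by monotone convergence.
Suppose that this limit is finite.
Then $n\hat r^2\le n^{-1}\sum_i1/I_i=O_P(1)$.
A patient outside $\K$ has $I_i<2/\sqrt n$, and $\E[I^{-1};I<2/\sqrt n]\to0$.
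Hence
\begin{equation}\label{eq:out}
\frac1n\sum_{i\notin\K}\frac1{I_i}=o_P(1),\qquad n-|\K|=o_P(\sqrt n),
\end{equation}
and $T_2=o_P(n^{-1/2})$.

In \eqref{eq:psi}, the terms with $j<j_0$ tend to zero for any fixed $j_0$.
For $j\ge j_0$ we have $x_j\le\E[I^{-1};I\le2^{-j_0}]+o_P(1)$ uniformly in $j$, and the geometric factors sum to $O_P(1)$.
Letting $j_0\to\infty$ gives $\Psi_n=o_P(n^{-1/2})$.
The last term of Lemma~\ref{lem:pilot} is at most $\delta^2n^{-1}\sum_i1/I_i=O_P(1/n)$.
So $n^{-1}\sum_\K(\tilde u_i-u_i)^2$ and $T_3$ are $o_P(n^{-1/2})$.
Splitting again at $I_i=2^{-j_0}$ shows that
\begin{equation}\label{eq:in}
\frac1n\sum_{i\in\K}\frac{(\tilde u_i-u_i)^2}{I_i}=o_P(1).
\end{equation}

Now $|1/\Cop_1(\tilde u_i,v_i)-1/\Cop_1(u_i,v_i)|\lesssim|\tilde u_i-u_i|\,v_i^{-1-\theta}$.
In $T_4$, replace $\tilde u_i$ by $u_i$ and restore the patients outside $\K$.
Computing conditional variances fold by fold, we see from \eqref{eq:out} and \eqref{eq:in} that the change is $o_P(n^{-1/2})$.
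The same two bounds and Cauchy--Schwarz show that the average in $T_5$ tends in probability to $\E[\Cop/\Cop_1]$.
Finally, \eqref{eq:duhamel} yields the usual expansion
\[
\frac g{\hat g}-1=\frac1n\sum_i\int_0^t\frac{dM_i^C(s)}{\P(T\ge s)}+o_P(n^{-1/2}).
\]
Thus $\hat S-S_E(t)=n^{-1}\sum_i\varphi_i+o_P(n^{-1/2})$, where $\varphi$ is centred and square integrable.\qed

\subsection{Proof of Theorem~\ref{thm:rigid}}

Both parts use mixtures of rapidly oscillating alternatives, a classical device \cite{BM,RR}; see \cite{BKW} for a recent use.

\begin{lemma}\label{lem:tri}
Consider the experiment in which one observes $n$ copies of $(X,L)$, where, given $X$, $L$ equals $0,1,2$ with probabilities $1-v$, $v-\Cop(u,v)$, $\Cop(u,v)$.
For any class $\U$, the minimax risk for $\int u\,d\mu$ in this experiment is at most $R_n(\U)$.
\end{lemma}

\begin{proof}
Let $E$ equal $t+\eta$ with probability $u$, and $t$ otherwise.
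Put $L=\I{P>t}(1+\I{E>t})$, which has the stated law.
Unless $t<P\le t+\eta$, the time $O$ equals $P$, $t$ or $t+\eta$ according as $L=0,1,2$.
The law of $P$ given $X$ and $L=0$ does not involve $u$.
The data can thus be simulated from $(X_i,L_i)_{i\le n}$ up to a total variation error $n\,\P(t<P\le t+\eta)$, uniformly in $u$.
Estimators may be taken in $[0,1]$, and we let $\eta\to0$.
\end{proof}

\emph{Proof of (i).}
Let $a(x)$ be the smallest maximizer in the definition of $B$, and let $\pi=\Cop(a,v)/v\in[0,1]$.
Split the covariate space into $M$ cells of mass $1/M$, and give each cell an independent uniform variable.
Let $\beta(x)$ be $1$ if the variable of the cell of $x$ is at most $\pi(x)$, and $0$ otherwise.
For each $x$, the mean of $\Cop(\beta,v)$ is $\pi v=\Cop(a,v)$.

Let $u^+$ equal $a$ on $\{a\ge\pi\}$ and $\beta$ elsewhere, and let $u^-$ make the opposite choice.
Given covariates that lie in distinct cells, the two mixtures give the same law to $(L_i)_{i\le n}$.
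Their total variation distance is therefore at most $n^2/M$.
The variables $\int u^\pm d\mu$ have standard deviations at most $M^{-1/2}$, and their means differ by $\int|a-\pi|\,d\mu=B$.
By Lemma~\ref{lem:tri}, $R_n\ge(1-n^2/M)B/2-M^{-1/2}$.
Let $M\to\infty$.

For the upper bound, put $q=\Cop(u,v)\le v$, so that $|\E[q/v]-S_E(t)|\le B$.
Splitting at $v=\eta$ gives
\[
\E\Big|\frac1n\sum_i\frac{Z_i}{v_i}-g\,\E\frac qv\Big|\le2\,\P(v<\eta)+\frac1{\sqrt{n\eta}}.
\]
Also $\E[q/v]\le\P(v<\eta)+\E q/\eta$, so Lemma~\ref{lem:km} gives
$\E[q/v]\,\E|\hat g-g|\lesssim\P(v<\eta)+1/(\eta\sqrt n)$.
Letting $n\to\infty$ and then $\eta\to0$ shows that $\E|\hat S_\Pi-\E[q/v]|\to0$ uniformly.

\emph{Proof of (ii).}
By continuity, there is a rational $a$ interior to $J$ such that $\Cop_{11}(a,v)\ne0$ with positive probability.
Choose a set $\Omega$ with $\mu(\Omega)>0$ on which $v$ stays in a compact subset of $(0,1)$, and on which $\Cop_{11}(a,v)$ has one sign and is bounded away from zero.
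On $\Omega$, both $q=\Cop(a,v)$ and $v-q$ are bounded away from zero.
Put $h=\sqrt{q(v-q)/v}$.
As $\mu$ has no atom, there are orthogonal functions $\sigma_1,\sigma_2,\dots$ in $L^2(\mu)$, equal to $\pm1$ on $\Omega$ and to $0$ elsewhere.
For small $\epsilon$, define $u_{k,\epsilon}$ by $\Cop(u_{k,\epsilon},v)=q+\epsilon h\sigma_k$.
It equals $a$ outside $\Omega$.
Uniformly on $\Omega$ and in $k$,
\[
u_{k,\epsilon}=a+\epsilon\,\frac{h\sigma_k}{\Cop_1(a,v)}-\epsilon^2\,\frac{h^2\,\Cop_{11}(a,v)}{2\,\Cop_1(a,v)^3}+o(\epsilon^2).
\]
By Bessel's inequality, the integral of the linear term tends to zero as $k\to\infty$.
We can thus choose a set $\U_\epsilon$ of $\lceil\exp(\epsilon^{-p})\rceil$ such functions whose integrals lie on one side of $a$, at distance $\gtrsim\epsilon^2$.

Let $\U$ consist of the constant $a$ and of the sets $\U_\epsilon$ for $\epsilon=2^{-l}$, $l\ge l_0$.
Since $\|u_{k,\epsilon}-a\|_\infty\lesssim\epsilon$, this class has entropy exponent $p$.
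In the experiment of Lemma~\ref{lem:tri}, consider the one-patient likelihood ratios of $u_{k,\epsilon}$ and $u_{k',\epsilon}$ with respect to $a$.
Their inner product is $1+\epsilon^2\int\sigma_k\sigma_{k'}\,d\mu$.
The uniform mixture over $\U_\epsilon$ therefore has $\chi^2\le\exp(n\epsilon^2)/|\U_\epsilon|$.
This is at most $1$ when $\epsilon\le n^{-1/(2+p)}$, and we take the largest such $\epsilon=2^{-l}$.\qed

\subsection{Proof of Theorem~\ref{thm:horizon}}

From now on, $\rho=2^{t/D}-1$ and $\rho_h=2^{(t-h)/D}-1$.
Definition~\ref{def:gomp} implies that $\P(H>y)$ and $\P(y<H\le y+1)$ are both $e^{-y(1+o(1))}$.

\emph{Lower bounds.}
Fix a small $h>0$ and a smooth function $\psi:\mathbb R\to[0,1]$, supported in $[-h,h]$ and equal to $1$ on $[-h/2,h/2]$.
We compare $f=0$ with
\[
f(s,a)=\epsilon\,\psi(s-t)\,\psi(a-\ln y).
\]
For $\epsilon$ small enough, independently of $y$, this defines an element of $\M$ whose survival functions stay in $J$ on $[t-h,t+h]$.
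As $y\to\infty$, the two targets differ by at least $\epsilon e^{-y(1+o(1))}$.
Only patients with $H\ge ye^{-h}$ are affected.
For $\kappa\ge1$, the choice $y=e^{2h}\ln n/(1+\kappa\rho_h)$ gives
\begin{equation}\label{eq:old}
\E\big[S_P(t-h\mid X)^\kappa;\ H\ge ye^{-h}\big]\le\exp\{-ye^{-h}(1+\kappa\rho_h+o(1))\}=o(1/n).
\end{equation}
Suppose that, for this $y$, the total variation distance between the two samples tends to zero.
Then $R_n(\M)\ge n^{-e^{2h}/(1+\kappa\rho_h)+o(1)}$, and letting $h\to0$ yields
\begin{equation}\label{eq:low}
R_n(\M)\ge n^{-1/(1+\kappa\rho)+o(1)}.
\end{equation}

For (i), generate both models from the same uniform variables with copula $\Cop$, by inversion of the survival functions.
These functions agree up to $t-h$.
The time and the cause of death thus coincide unless $H\ge ye^{-h}$ and $P>t-h$.
By \eqref{eq:old} with $\kappa=1$, the sample contains no such patient with probability tending to one.
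So \eqref{eq:low} holds with $\kappa=1$.

For (ii), write $S_P=S_P(s\mid x)$ and let $\lambda_P$ be its hazard.
When $y$ is large, $\lambda_P\ge1$ for all affected patients.
The density of $O$ on $[t-h,t+h]$ is
\[
f_\epsilon=-(\partial_sS_E)\,\Cop_1(S_E,S_P)+\lambda_PS_P\,\Cop_2(S_E,S_P).
\]
Regularity gives $f_0\gtrsim\lambda_PS_P$ and $|f_\epsilon-f_0|\lesssim\epsilon\lambda_PS_P^{1+\theta}$.
With $\kappa=1+2\theta$, an affected patient contributes
\[
\chi^2\lesssim\epsilon^2\int_{t-h}^{t+h}\lambda_PS_P^\kappa\,ds\le\epsilon^2S_P(t-h\mid x)^\kappa .
\]
By \eqref{eq:old}, the bound \eqref{eq:low} holds with this $\kappa$.
Keeping instead a large $y$ fixed and taking $\epsilon$ of order $n^{-1/2}$ gives $R_n(\M)\gtrsim n^{-1/2}$.

For (iii), the copula is $(u^b+v^b-1)_+^{1/b}$ with $0<b\le1$.
If $y$ is large, then $\Cop(e^{-\lambda(t-h)},S_P(t-h\mid x))=0$ for all affected patients, who therefore die by time $t-h$.
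The two models give the same law to the data and have different targets.

\emph{Upper bounds in (ii).}
Let $\kappa=1+2\theta$.
Since $I=e^{-\kappa\rho H}$, we have $\P(I\le z)=z^{1/(\kappa\rho)+o(1)}$ as $z\to0$.
In particular, $\E(1/I)<\infty$ when $\kappa\rho<1$, that is, when $t<t^*$.
Put $\beta=\min\{1,1/(\kappa\rho)\}$ and $\Phi(x)=\E[1/(1+xI)]$.
For $0<b<\beta$,
\[
\max\Big\{\frac1{1+x},\ \frac12\P(I\le1/x)\Big\}\le\Phi(x)\le x^{-b}\,\E I^{-b}.
\]
Thus $\Phi(x)=x^{-\beta+o(1)}$.
From $r_n=\Phi(nr_n)$ and $nr_n\to\infty$ we get $r_n=n^{-\beta/(1+\beta)+o(1)}=n^{-\gamma(t)+o(1)}$.
In $\M$, the function $u$ has total variation at most $\epsilon_0^2$ in $\ln H$.
Theorem~\ref{thm:minimax} with $p=1$ gives $R_n(\M)\lesssim r_n$.

For general $p$, take $0<b<\min\{2/(2+p),1/(1+\kappa\rho)\}$.
Then $\epsilon_j^2\le(2^j/n_j)^b$, and Jensen's inequality gives
\[
\E\Psi_n\le n^{-b}\sum_{j\ge0}2^{jb}\,\P(I\le2^{-j})^{1-b}.
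\]
The series converges because $b<(1-b)/(\kappa\rho)$.
We conclude by \eqref{eq:risk}.\qed

\subsection{Proof of Theorem~\ref{thm:pp}}

Note that $\alpha=1+1/\rho$.
Write the final weight of a patient as $w(T\wedge t)=\xi+\zeta+\chi$, where the three terms are its restrictions to $\{T>t\}$, $\{T\le t,\Delta=1\}$ and $\{T\le t,\Delta=0\}$.
Then $W(t)=\sum_i\xi_i$ and $\E\xi=gS_E(t)>0$.

\emph{Tails.}
The function $\nu(x)=gu_\infty\P(w(t)>x)/x$ is regularly varying with index $-\alpha$.
Given $w(t)>x$, that is, $H>\rho^{-1}\ln x$, the overshoot $H-\rho^{-1}\ln x$ tends in law to a standard exponential variable.
Under this conditioning, the time $s_x<t$ at which $w(s_x)=x$ therefore tends to $t$ in probability, and the mean of $x/w(t)$ tends to $1/(1+\rho)=(\alpha-1)/\alpha$.
It follows that
\begin{align*}
\P(w(T\wedge t)>x)&=x^{-1}\E\big[\P(E>s_x\mid H)\,G(s_x);\,w(t)>x\big]\sim\nu(x),\\
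\P(\xi>x)&=g\,\E\big[\P(E>t\mid H)/w(t);\,w(t)>x\big]\sim\tfrac{\alpha-1}{\alpha}\,\nu(x),\\
\P(\chi>x)&\le x^{-1}\E\big[G(s_x)-g;\,w(t)>x\big]=o(\nu(x)).
\end{align*}
By subtraction, $\P(\zeta>x)\sim\nu(x)/\alpha$.
Choose $a_n=n^{1/\alpha+o(1)}$ such that $n\nu(a_n)\to\alpha$, and put $b_n=a_n/(ngS_E(t))$.
This sequence has the announced order, as $1-1/\alpha=2^{-t/D}$.

Since $1<\alpha<2$, Karamata's theorem gives
\begin{equation}\label{eq:negl}
\E\Big(\sum_i\chi_i^2\Big)^{1/2}\le\big(n\E[\chi^2;\chi\le a_n]\big)^{1/2}+n\E[\chi;\chi>a_n]=o(a_n).
\end{equation}
For fixed $h>0$, the same bound holds for $\zeta\I{T\le t-h}$, whose tail is at most $x^{-1}\P(w(t-h)>x)=o(\nu(x))$.

\emph{Joint limit.}
We have $n\P(\xi>a_nx)\to(\alpha-1)x^{-\alpha}$ and $n\P(\zeta^2>a_n^2x)\to x^{-\alpha/2}$.
By the stable limit theorem \cite[Section XVII.5]{Feller}, $a_n^{-1}\sum_i(\xi_i-\E\xi)$ and $a_n^{-2}\sum_i\zeta_i^2$ converge to the centred and the positive stable laws whose L\'evy measures have these tails.
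Their Laplace transforms are those of $\mathsf S$ and $\mathsf Q$, because $\alpha(\alpha-1)\Gamma(-\alpha)=\Gamma(2-\alpha)$.

Let $\phi_1$ and $\phi_2$ be the characteristic functions of $\xi/a_n$ and $\zeta^2/a_n^2$ at fixed arguments, and let $\phi_{12}$ be the joint one.
Since $\xi\zeta=0$, we have $\phi_{12}=\phi_1+\phi_2-1$.
Moreover $\phi_1\to1$, and $\phi_2-1=O(1/n)$ by the tail of $\zeta^2$.
Hence
\[
|\phi_{12}^n-\phi_1^n\phi_2^n|\le n\,|\phi_1-1|\,|\phi_2-1|\to0 .
\]
The two sums thus converge jointly, with independent limits.

\emph{Reduction to the sums.}
The process $w(s)\I{T>s}$ is bounded on $[0,t]$ by the integrable variable $w(T\wedge t)$.
The law of large numbers for c\`adl\`ag processes \cite[Appendix III]{AG} gives $W/n\to GS_E$ uniformly on $[0,t]$.
The limit is continuous and positive.

We have $\hat\sigma^2(t)=\sum_{T_i\le t}\zeta_i^2/W(T_i-)^2$.
Deaths before $t-h$ contribute $o_P(b_n^2)$, by the remark after \eqref{eq:negl}.
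Letting $h\to0$ gives
\[
\hat\sigma^2(t)/b_n^2=a_n^{-2}\sum_i\zeta_i^2+o_P(1).
\]

The process $W$ starts at $n$, has continuous part $\sum_iY_i\,dw_i$, and drops by $\zeta_i+\chi_i$ at each $T_i\le t$.
There are no ties, and its squared relative jumps sum to $O_P(b_n^2)$.
Expanding the logarithm yields
\[
-\ln\frac{W(t)}n=\hat\Lambda(t)+\hat\Gamma+O_P(b_n^2),
\qquad
\hat\Gamma=\sum_{T_i\le t}\frac{\chi_i}{W(T_i-)}.
\]
Put $c=gS_E(t)/2$.
With probability tending to one, $\hat\Gamma+\ln g$ equals the value at $t$ of the local martingale
\[
\int_0^\cdot\frac{\I{W(s-)\ge cn}}{W(s-)}\sum_iw_i\,dM_i^C .
\]
Its quadratic variation is at most $(cn)^{-2}\sum_i\chi_i^2$.
By Davis's inequality, the mean supremum of a local martingale is at most a constant times the mean square root of its quadratic variation.
So \eqref{eq:negl} gives $\hat\Gamma=-\ln g+o_P(b_n)$.
Therefore
\[
\Lambda_E(t)-\hat\Lambda(t)=\ln\frac{W(t)}{ngS_E(t)}+o_P(b_n)
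=b_n\Big\{a_n^{-1}\sum_i(\xi_i-\E\xi)+o_P(1)\Big\},
\]
which completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:gen}}

The hypothesis means that $\theta\rho>1$.
Choose $h>0$ such that $\theta\rho_h>1$ and $e^{-\lambda s}$ is interior to $J$ on $[t-h,t]$.
Then choose $c$ with
\[
\frac1{(1+\theta)\rho_h}<c<\frac1{1+\rho_h}.
\]
A patient has $c\ln n<H\le c\ln n+1$ with probability $n^{-c+o(1)}$.
Since $\Cop_2\ge1/K$, such a patient is observed to die in $(t-h,t]$ with probability at least
$g\{S_P(t-h\mid X)-S_P(t\mid X)\}/K\gtrsim n^{-c\rho_h}$.
As $c(1+\rho_h)<1$, the sample contains such a death with probability tending to one.
The weight of that patient at death is at least $n^{c\rho_h}$.

Take $\epsilon$ so small that, on the event of the proposition, the value $a$ in \eqref{eq:jump} lies in $J$ throughout $(t-h,t]$.
By regularity, the jump at this death is then at least $n^{c\rho_h(1+\theta)}/(K^2\sup_sW(s))$.
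The process $W$ is bounded by $\sum_iw_i(s)\I{P_i>s}$, a non-negative martingale with mean $n$.
Hence $\sup_sW(s)=O_P(n)$, and this lower bound tends to infinity in probability.
But on the same event no jump exceeds $2\epsilon$.
Its probability must therefore tend to zero.
The argument is identical for the oracle version.\qed

\section{Probability distributions and copulas}\label{apx:dist}

\paragraph{Regular copulas.}
Suppose that $\Cop$ has a positive, continuously differentiable density on the closed unit square, as independence and the Frank copulas do.
Integrating the density and its derivative shows that $\Cop$ is regular with index $0$.

For the Clayton copula $\Cop=(u^{-\theta}+v^{-\theta}-1)^{-1/\theta}$ with $\theta>0$, we have $uv\le\Cop\le\min(u,v)$ and
\begin{gather*}
\Cop_1=(\Cop/u)^{1+\theta},\qquad \Cop_2=(\Cop/v)^{1+\theta},\\
\Cop_{11}=(1+\theta)\,\Cop_1\Big(\frac{\Cop_1}\Cop-\frac1u\Big),\qquad
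\Cop_{12}=(1+\theta)\frac{\Cop_1\Cop_2}\Cop .
\end{gather*}
As $u\ge u_-$ and $\Cop_1/\Cop\le1/u$, the bounds of Definition~\ref{def:reg} hold with index $\theta$.

\paragraph{Gompertz cohorts.}
Let the population hazard at age $a$ be $\lambda_02^{a/D}$.
Then \eqref{eq:gomp} holds with $H(a)=\lambda_0D\,2^{a/D}/\ln2$, and the probability of reaching age $a$ is $e^{H(0)-H(a)}$.
Let the age at diagnosis have density $\beta(a)e^{-H(a)}$, where $\beta$ accounts for incidence and birth cohort size.
Suppose that $\ln\beta$ is Lipschitz for large $a$.
The density of $H$ at $y$ is proportional to $\beta(a(y))\,y^{-1}e^{-y}$, where $a(y)$ is the inverse of $H$.
Since $a(y+c)-a(y)\to0$, the ratio of its values at $y+c$ and $y$ tends to $e^{-c}$.
Integration gives the tail condition of Definition~\ref{def:gomp}.
This condition is preserved by finite mixtures, so $\lambda_0$ and $\beta$ may vary across finitely many strata.

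\end{document}
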